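# Two Recursions Give the Minimax Regret of Every Bounded-Depth Tree MDP, With and Without Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic decision problems on a tree, where the state records the whole history and an outcome is observed when the episode ends. We fix arbitrary transition probabilities and take the worst case over the outcome distributions only. For every tree with $N$ state–action pairs and $H$ stages, and every number of episodes, we determine the minimax regret up to a factor $(H+\log N)^{O(H)}$. This factor is polylogarithmic for any fixed number of stages. For passive learners, whose episodes start from the initial distribution, one explicit recursion gives both the simple and the cumulative regret. It is attained without knowledge of the transitions. For active learners, who may start an episode at any state, a second recursion gives the simple regret. With two or more stages, the largest gain from these resets is $\widetilde\Theta(N^{3/8})$. The main tool is a lower bound that applies moment matching recursively along the tree.

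## 1 Introduction

Many experiments involve a short sequence of decisions. In a multi-stage trial, a patient receives a treatment, responds, and receives another treatment that depends on the response [Mur05]. A multi-turn dialogue and a game against a fixed opponent have the same form. When the final outcome can depend on everything that came before, the model is a Markov decision process (MDP) on a tree [SAMK26].

With $N$ state–action pairs and $T$ episodes, the worst-case simple regret is of order $\sqrt{N/T}$. This says little about a particular population, in which most histories may be rare. It also hides the value of control over the data, such as recruiting patients who already have a given history or restarting a simulator at a chosen state. We therefore ask two questions. How hard is learning on a given tree with given transition probabilities? How much easier does it become when the learner chooses where episodes start?

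For one stage, with $k$ contexts drawn from $\mathbf p$ and $n$ actions, Shahverdikondori, Etesami and Kiyavash [SEK26] answer both questions for large $T$. The passive and active rates are $\sqrt{n\|\mathbf p\|_{1/2}/T}$ and $\sqrt{n/T}\,\|\mathbf p\|_{2/3}$, and their largest ratio is $\Theta(k^{1/4})$. To our knowledge, both questions were open already for two stages. Minimax bounds for trees let the adversary choose the transitions [FMK+23, Zha26]. Instance-dependent PAC bounds [LRN+22, WJ22, ATK23] leave, at constant confidence, a gap of the logarithm of the number of policies, which can be of order $N$. Appendix A discusses these works further.

**Contributions.**

- For passive learners, we give a formula for the minimax simple and cumulative regret of every tree at every $T$. Up to the factor above, pure exploration is no easier than regret minimization on any tree.
- For active learners, we give a second formula, also valid at every $T$. The largest ratio between the two formulas is $\Theta(N^{3/8})$, and two stages suffice to reach it.
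- We attain the passive rate with unknown transitions at every $T$, and the active rate once $T$ exceeds an explicit threshold.

## 2 Problem Setup

**Notation.** We write $g(t)=(1+t)^{-1/2}$. The letter $C$ denotes universal constants.

A tree MDP has finitely many states, each with at least two actions. A state–action pair $c=(s,a)$ is a *branch*, and a *node* is a state or a branch. An episode runs as follows.

1. An initial state is drawn from a distribution $\mathbf p$.
2. At state $s$, the learner picks an action $a$. Let $c=(s,a)$.
3. With probability $P(s'|c)$, the episode moves to a child $s'$ of $c$ and returns to step 2. With the remaining probability $P(\bot|c)$, it stops at $c$ and reveals an independent outcome $Y\sim\nu_c$, supported on $[0,1]$ with mean $m_c$.

Each non-initial state is the child of exactly one branch, and initial states have no parent. States of probability zero are deleted. A state with a single action can be merged into its parent, and intermediate rewards with total in $[0,1]$ can be included in $Y$.

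There are $N$ branches, and an episode contains at most $H$ decisions. We set
$$K=\lceil\log_2N\rceil,\qquad L=100(H+K).$$
The optimal values satisfy
$$V(s)=\max_aQ(s,a),\qquad Q(c)=P(\bot|c)m_c+\sum_sP(s|c)V(s).$$
Let $V^\pi$ be the expected outcome of a policy $\pi$, and let $V^*=\max_\pi V^\pi$.

### 2.1 Learner Classes

A *passive* learner follows the protocol above. An *active* learner may replace step 1 by a reset to any state of the tree. After $T$ episodes the learner recommends a policy $\hat\pi$, and its simple regret is $\mathbb E[V^*-V^{\hat\pi}]$.

Fix the tree and $(\mathbf p,P)$. Let $\mathrm{SR}_{\rm pas}(T)$ and $\mathrm{SR}_{\rm act}(T)$ be the minimax simple regrets of learners that know them, with the supremum taken over $\nu$. Let $\mathrm{CR}(T)$ be the corresponding minimax cumulative regret $\mathbb E\sum_t(V^*-V^{\pi_t})$ of passive learners. Recommending a uniformly chosen $\pi_t$ shows that $\mathrm{SR}_{\rm pas}(T)\le \mathrm{CR}(T)/T$.

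### 2.2 Complexity Measures

We attach two functions of a budget $t\ge0$ to each node. At a state, both $f=\psi$ and $f=e$ follow the rule
$$f_s(t)=\max_{\mu}\sum_a\mu_a\,f_{s,a}(\mu_at),$$
where $\mu$ ranges over distributions on the actions. At a branch they differ:
$$\psi_c(t)=P(\bot|c)\,g\big(P(\bot|c)t\big)+\sum_sP(s|c)\,\psi_s\big(P(s|c)t\big),$$
$$e_c(t)=P(\bot|c)\,g(t)+\sum_sP(s|c)\,e_s(t).$$
A random transition divides the budget in $\psi$ and leaves it whole in $e$.

Let $p(s)$ be the product of the initial and transition probabilities on the path to $s$. Let $S(\pi)$ be the set of states that a deterministic policy $\pi$ can reach. Define
$$\Psi(T)=\sum_{s\text{ initial}}p(s)\,\psi_s(p(s)T),\qquad
\Gamma(T)=\max_\pi\ \min_{u_s\ge0,\ \sum u_s=T}\ \sum_{s\in S(\pi)}p(s)\,e_s(u_s).$$
Unrolling the recursion gives
$$\Psi(T)=\max_\pi\sum_c\frac{q^\pi_c}{\sqrt{1+Tq^\pi_c}},\tag{1}$$
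where $\pi$ ranges over randomized policies and $q^\pi_c$ is the probability of stopping at $c$.

## 3 Known Transition Probabilities

We first treat passive learners, then active learners, and then compare the two rates. Full proofs are in Appendix B.

### 3.1 Passive Learners

**Theorem 3.1 (Passive Rate).** For every tree MDP and every $T\ge1$,
$$L^{-12H}\,\Psi(T)\ \le\ \mathrm{SR}_{\rm pas}(T)\ \le\ \frac{\mathrm{CR}(T)}{T}\ \le\ 4\,\Psi(T).$$
The bound $4T\Psi(T)$ on cumulative regret also holds when an oblivious adversary changes the outcome distributions between episodes.

**Proof sketch.** The upper bound uses follow-the-regularized-leader on the vectors $q^\pi$.

For the lower bound, planting one good policy does not suffice, because the learner can pool weak evidence from the many states that this policy reaches. We instead build two pairs of priors at every state. In the first pair the optimal values are separated with certainty, and the transcripts are moderately hard to distinguish. In the second the values differ only in expectation, but the transcripts are exponentially close.

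Each kind produces the other. Averaging many pairs of the second kind over a random transition makes the value concentrate. Maximizing over many pairs of the first kind, with a moment-matched number of good actions, cancels the low-order terms of the likelihood. $\square$

### 3.2 Active Learners

With resets, a learner can estimate the value of a subtree from a random sample of its states. The function $e_s$ measures the resulting error.

**Lemma 3.2 (Evaluation With Resets).** There are numbers $1\le A\le(CK)^{H/2}$ and $1\le B\le(CK)^{2H}$ with the following property. For every state $s$ and $t\ge0$, an active procedure using at most $Bt$ episodes returns estimates satisfying
$$\mathbb E\max_a\big(\hat Q(s,a)-Q(s,a)\big)^2\le A^2e_s(t)^2.$$

The learner must assign a budget to a state before it knows the rest of the policy. A common price per episode makes this possible.

**Lemma 3.3 (Allocation).** Let $\lambda=\Gamma(T)/T$, and let $t_s$ be the solution of $p(s)e_s(t_s)=\lambda t_s$. Then
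$$T\le\max_\pi\sum_{s\in S(\pi)}t_s\le2T.$$

> **Algorithm 1 (Top-Down Evaluation).**
> 1. Put all initial states in a queue.
> 2. Remove a state $s$ and apply Lemma 3.2 with $t=t_s/(2B)$.
> 3. Set $\hat\pi(s)\in\arg\max_a\hat Q(s,a)$, and add the children of $(s,\hat\pi(s))$ to the queue.
> 4. Repeat steps 2–3 until the queue is empty, and output $\hat\pi$.

**Theorem 3.4 (Active Rate).** For every tree MDP and every $T\ge1$,
$$\frac{\Gamma(T)}{200H^{3/2}}\ \le\ \mathrm{SR}_{\rm act}(T)\ \le\ (CK)^{3H/2}\,\Gamma(T).$$
Algorithm 1 attains the upper bound.

### 3.3 Gap Between Active and Passive Learners

The formulas simplify for large $T$. Define
$$E_s=\Big(\sum_aE_{s,a}^2\Big)^{1/2},\qquad E_c=P(\bot|c)+\sum_sP(s|c)E_s.$$
By induction and Cauchy–Schwarz, $\sqrt t\,e_s(t)$ increases to $E_s$. Minimizing $\sum_s p(s)E_s/\sqrt{u_s}$ gives $u_s\propto(p(s)E_s)^{2/3}$. Hence
$$\sqrt T\,\Psi(T)\to\max_\pi\sum_c\sqrt{q_c^\pi},\qquad
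\sqrt T\,\Gamma(T)\to\max_\pi\Big(\sum_{s\in S(\pi)}\big(p(s)E_s\big)^{2/3}\Big)^{3/2}.\tag{2}$$
For $H=1$ these are the rates of [SEK26].

With two stages, resets help even when all transitions are uniform. Take one initial state with $k$ actions, each leading to $k$ equally likely states with two actions. Up to logarithms, regret $\varepsilon$ costs $k^2/\varepsilon^2$ passive episodes and $k/\varepsilon^2$ active ones.

**Theorem 3.5 (Largest Gain From Resets).** For every tree MDP and every $T\ge1$,
$$\Psi(T)\le7N^{3/8}\,\Gamma(T).$$
There are two-stage trees with arbitrarily large $N$ for which $\lim_{T\to\infty}\Psi(T)/\Gamma(T)\ge N^{3/8}/C$.

Thus, for every fixed $H\ge2$, the largest value of $\mathrm{SR}_{\rm pas}/\mathrm{SR}_{\rm act}$ is $N^{3/8}$ up to powers of $\log N$.

## 4 Unknown Transition Probabilities

In the passive case, a standard optimistic algorithm adapts to the transitions. Let $b(n)=\sqrt{\log(3NT^2)/(2n)}$.

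> **Algorithm 2 (Optimistic Backups).** Before each episode, work upward through the tree.
> 1. Give unvisited nodes the value $1$, and set $\bar V(s)=\max_a\bar Q(s,a)$.
> 2. If branch $c$ has $n\ge1$ visits, score a visit by its outcome if it stopped at $c$, and by the current $\bar V(s)$ if it moved to $s$. Let $\bar Q(c)$ be the average score plus $b(n)$, capped at $1$.
> 3. Play greedily with respect to $\bar Q$.

**Theorem 4.1 (Unknown Transitions).**

(a) For every tree MDP and every $T\ge1$, Algorithm 2 has cumulative regret at most $CH\sqrt{\log(NT)}\,T\,\Psi(T)$.

(b) Let $p_{\min}$ be the smallest positive entry of $(\mathbf p,P)$. An active learner that knows only the shape of the tree can achieve simple regret at most $(CK)^{3H/2}\Gamma(T)$ whenever $T\ge CN\log(NT)/p_{\min}$.

By Theorem 3.1, Algorithm 2 is minimax optimal up to logarithms on every tree of bounded depth. This holds even against algorithms designed for that tree and its transitions.

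## 5 Conclusion

We determined the minimax regret of each tree MDP of bounded depth, with and without resets, up to logarithmic factors. We also identified the largest possible gain from resets. The bounds of Section 3 match up to $N^{o(1)}$ whenever $H=o(\log N/\log\log N)$. They do not determine the rate for deeper trees. That regime remains open, as does the case of MDPs in which different histories lead to the same state.

# Appendix

Appendix A covers related work and the origin of our techniques. Appendix B proves all results.

## A Further Discussion on Related Work

**Learning on Trees.** Regret bounds for extensive-form games depend on the size of the tree [FMK+23, Zha26]. They cover opponents who change the transitions, so they do not describe a fixed transition kernel. The PAC and regret algorithms of [SAMK26] treat the policies of a tree MDP as bandit arms. The bounds of [LRN+22, WJ22, ATK23] also depend on the reward gaps, and are sharp at very high confidence. Ours are worst-case over outcomes and concern expected regret.

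**Active Sampling and Resets.** The two-thirds power allocation appears in [MT16] and is proved rate-optimal for one stage in [SEK26]. Lemma 3.3 and the hypercube argument for Theorem 3.4 extend that analysis. We also use two devices from [SEK26]: placing a rare, complex subpopulation beside a common, simple one, and computing an allocation from constant-factor estimates of the probabilities. Active contexts with linear rewards are studied in [BKL26], and resets with function approximation in [MFR24].

**Algorithms.** Lemma 3.2 belongs to the line of work on sparse sampling [KMN02, GVM16]. It combines importance sampling with multilevel Monte Carlo [Gil08], which [BJKK23] applied to Bellman equations. Our passive upper bounds adapt standard methods: square-root regularization [AB09, JL20], occupancy measures [ZN13], implicit exploration [KNVM14] and optimistic backups [AOM17].

**Moment Matching.** Moment-matched priors are a classical tool for nonsmooth functionals [LNS99, WY19]. Related constructions show that the OR function separates distributions that agree on small sets of coordinates [Špa08, BIVW16]. Our contribution is to compose such priors through an arbitrary weighted tree, against adaptive learners.

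## B Omitted Proofs

We begin with a representation of $\psi$ and $e$. For an episode started at node $v$, the probability of stopping at $c$ factors as $r_c\mu_c$. Here $r_c$ is the product of the transition and stopping probabilities on the path, and $\mu_c$ is the product of the policy's action probabilities. By Kuhn's theorem, the vectors $\mu$ form the convex hull of the $0/1$ vectors of deterministic policies. Unrolling the recursions gives
$$\psi_v(t)=\max_\mu\sum_cr_c\mu_c\,g(t\,r_c\mu_c),\qquad e_v(t)=\max_\mu\sum_cr_c\mu_c\,g(t\mu_c).\tag{3}$$

**Lemma B.1 (Scaling and Splitting).** Let $f$ be $\psi$ or $e$.

(i) Each $f_v$ is continuous, decreases strictly from $1$ to $0$, and satisfies $f_v\ge g$. If $\omega\ge1$ and $1+u'\le\omega(1+u)$, then $f_v(u')\ge f_v(u)/\sqrt\omega$.

(ii) If $f_{s,a}(u_a)=f_s(t)$ for all $a$, then $\sum_au_a\le t$.

(iii) If $f_{s,a}(u_a)=f_s(t)/2$ for all $a$, and $a_0$ minimizes $u_a$, then $\sum_{a\ne a_0}u_a\ge t$.

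*Proof.* By (3), $f_v$ is a maximum over a compact family of mixtures of functions $g(wt)$ with $0<w\le1$, and $f_v(t)\le\sqrt{N/t}$. The hypothesis in (i) implies $1+wu'\le\omega(1+wu)$. This proves (i).

For (ii), suppose $\sum_au_a>t$ and take $\mu_a\propto u_a$. Then $\mu_at<u_a$ whenever $\mu_a>0$. Hence $\sum_a\mu_af_{s,a}(\mu_at)>f_s(t)$, a contradiction.

For (iii), let $\mu$ attain $f_s(t)$ and put $\rho_a=f_{s,a}(\mu_at)/f_s(t)$. Since $\sum_a\mu_a\rho_a=1$, we have $\sum_a\mu_a\rho_a^2\ge1$. If $\rho_a\ge1/2$, part (i) gives $u_a\ge4\rho_a^2\mu_at$. Therefore $\sum_au_a\ge4t(1-1/4)=3t$. Removing $a_0$ loses at most half of this sum. $\square$

In particular, $\Psi(T)$ and $\Gamma(T)$ are at least $g(T)\ge(2T)^{-1/2}$.

### B.1 Proof of Theorem 3.1

#### B.1.1 Upper Bound

Let $F(q)=-2\sum_c\sqrt{1+Tq_c}$. In episode $t$, play a policy whose vector $q_t$ minimizes $F(q)+\sum_{j<t}\langle q,\hat\ell_j\rangle$ over the polytope of vectors $q^\pi$, where
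$$\hat\ell_{t,c}=\frac{T(1-Y_t)\,\mathbf 1\{\text{episode }t\text{ stops at }c\}}{1+Tq_{t,c}}.$$
The standard inequality for follow-the-regularized-leader [LS20, Chapter 28] states that, for every $q$ in the polytope,
$$\sum_t\langle q_t-q,\hat\ell_t\rangle\le F(q)-F(q_1)+\sum_t\Big(\langle q_t-q_{t+1},\hat\ell_t\rangle-D_F(q_{t+1},q_t)\Big),$$
where $D_F$ is the Bregman divergence. By (1),
$$F(q)-F(q_1)\le2\sum_c\big(\sqrt{1+Tq_{1,c}}-1\big)\le2T\Psi(T).$$

The second derivative of $F$ in coordinate $c$ is $\frac{T^2}2(1+Tq_c)^{-3/2}$, which is decreasing. Since $\hat\ell_t\ge0$, coordinate $c$ contributes at most $\hat\ell_{t,c}^2(1+Tq_{t,c})^{3/2}/T^2$ to the $t$-th summand. The conditional expectation of that summand is thus at most $\sum_cq_{t,c}\,g(Tq_{t,c})\le\Psi(T)$.

Finally, the conditional mean of $\hat\ell_{t,c}$ is at most the mean loss $1-m_c$, and falls short of it by at most $1/(1+Tq_{t,c})$. This bias costs at most $\sum_cq_{t,c}/(1+Tq_{t,c})\le\Psi(T)$ per episode. The three terms add up to $4T\Psi(T)$. The argument is unchanged if $m_c$ depends on $t$. $\square$

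#### B.1.2 Tools for the Lower Bound

An *offset* at a node $v$ assigns $x_c\in[-1/2,1/2]$ to every branch in the subtree of $v$. It defines Bernoulli outcomes with means $(1+x_c)/2$. Let $W(v)$ be the optimal value computed with $x$ in place of $m$. The true optimal value is then $(1+W(v))/2$.

A *pair* at $v$ consists of two finitely supported priors $\Pi_0,\Pi_1$ on offsets. We use three properties of pairs.

- A pair is **$(t,\eta)$-hidden** if, for every learner running $\lfloor t\rfloor$ episodes from $v$, the two transcript laws are within total variation distance $\eta$.
- It is **separating** with gap $\gamma$ if $|W(v)-i\gamma|\le\gamma/L$ surely under $\Pi_i$, for $i=0,1$.
- It is **averaging** with gap $\gamma$ if $\mathbb E_1W(v)-\mathbb E_0W(v)=\gamma$ and, under each prior, $W(v)$ lies in an interval of length $2L\gamma$.

We need four facts. Throughout, $L\ge200$, $H\le L/100$ and $N\le2^{L/100}$.

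**(F1) Affine maps.** If $\alpha\ge0$ and $\alpha+2|\beta|\le1$, the map $x\mapsto\alpha x+\beta$ sends $W$ to $\alpha W+\beta$ and preserves hiddenness. Indeed, the new outcome can be simulated by keeping the old one with probability $\alpha$ and otherwise tossing a fixed coin. In particular, a gap can be reduced to any smaller positive value.

**(F2) Embedding.** Place a $(t,\eta)$-hidden pair at $v$ inside a larger tree. Draw all other offsets independently of it, from the same law under both priors. For a learner whose episodes start above $v$, the transcript distance is at most
$$\eta+\mathbb P_0(v\text{ is entered more than }t\text{ times}).$$
To see this, halt the learner at entry number $\lfloor t\rfloor+1$. A learner at $v$ can simulate the halted transcript, which equals the full transcript unless halting occurs. The same argument applies with a single outcome distribution in place of the subtree of $v$.

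**(F3) Visit counts.** A binomial variable with mean at most $u$ exceeds $u^+:=6u+L$ with probability at most $2^{-L}$, by the Chernoff bound. Since $1+u^+\le2L(1+u)$, Lemma B.1(i) gives $\psi_v(u^+)\ge\psi_v(u)/\sqrt{2L}$. The same holds for $g$.

**(F4) Matched moments.** Let $J=\mathrm{Bin}(2L,1/2)-L$. A finite difference of order $2L$ annihilates polynomials of lower degree, so $\mathbb E[(-1)^JJ^k]=0$ for $k<2L$. Thus $J$ is even with probability $1/2$, and its laws conditioned on the two parities have equal moments of order below $2L$. Moreover,
$$\mathbb P(J=0\mid J\text{ even})=2\binom{2L}L4^{-L}\ge L^{-1/2}.$$

#### B.1.3 The Recursive Construction

The *height* of a state is the largest number of decisions in an episode started there. Let $N_s$ be the number of branches in the subtree of $s$.

**Proposition B.2.** For every state $s$ of height $h$ and every $t>0$, there are two pairs at $s$, each with gap at least $L^{-11h}\psi_s(t)$:

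- a separating pair that is $(t,2hL^{-4})$-hidden;
- an averaging pair that is $(t,N_s2^{-L/2})$-hidden.

*Proof.* We use induction on $h$. Put $\kappa=L^{-11(h-1)}$ and $\eta=(2h-1)L^{-4}\le L^{-3}$. Offsets that are not specified are zero.

**Step 1: one branch.** Fix a branch $c$ of $s$ and a budget $u>0$. Let $\theta=\psi_c(u)$. We construct two pairs with gaps at least $\kappa L^{-7}\theta$:

- (S) a separating pair at $c$ that is $(u,\eta)$-hidden;
- (A) an averaging pair at $s$ that is $(u,N_s2^{-L/2})$-hidden.

Write $\theta=\theta_\bot+\sum_{s'}\theta_{s'}$ for the terms in the definition of $\psi_c(u)$.

*Case 1: $\theta_\bot\ge\theta/2$.* This case always applies when $h=1$. Let $n=(P(\bot|c)u)^+$ and $\Delta=L^{-4}g(n)$. By (F3), $P(\bot|c)\Delta\ge L^{-5}\theta$. Also, more than $n$ episodes stop at $c$ with probability at most $2^{-L}$.

Encode $\lfloor n\rfloor$ outcomes at $c$ as signs $\xi_i$. Their density under offset $x$, relative to fair signs, is
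$$\prod_i(1+x\xi_i)=\sum_kx^k\sigma_k(\xi),$$
where $\sigma_k$ is the elementary symmetric polynomial of degree $k$. Under fair signs, $\mathbb E|\sigma_k|\le(\mathbb E\sigma_k^2)^{1/2}\le n^{k/2}$.

For (S), take $x_c=0$ under $\Pi_0$ and $x_c=\Delta$ under $\Pi_1$. The gap is $P(\bot|c)\Delta$. By (F2), the transcript distance is at most $\frac12\sum_{k\ge1}L^{-4k}+2^{-L}\le L^{-4}$.

For (A), take $x_c=\Delta(1-J^2)$, with $J$ odd under $\Pi_0$ and even under $\Pi_1$. Another action at $s$ has value zero, so
$$W(s)=P(\bot|c)\,\Delta\,\mathbf 1\{J=0\}.$$
By (F4), the pair is averaging with gap at least $L^{-6}\theta$. The moments of $x_c$ of order below $L$ agree, and $|x_c|\sqrt n\le L^{-2}$. The transcript distance is therefore at most $\sum_{k\ge L}L^{-2k}+2^{-L}\le2^{-L/2}$.

*Case 2: $\sum_{s'}\theta_{s'}>\theta/2$.* Apply the induction hypothesis to each child $s'$ with budget $(P(s'|c)u)^+$. Put $\kappa'=\kappa/\sqrt{2L}$. By (F3) and (F1), we can make the gaps of both pairs at $s'$ equal to $\kappa'\theta_{s'}/P(s'|c)$.

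Take the product of the children's averaging pairs. This is an averaging pair at $c$ with gap $\gamma=\kappa'\sum_{s'}\theta_{s'}$. Change one child at a time and apply (F2) and (F3). The transcript distance is at most
$$\sum_{s'}\big(N_{s'}2^{-L/2}+2^{-L}\big)\le(N_s-2)2^{-L/2}+N2^{-L}\le N_s2^{-L/2}.$$
Setting all offsets under the other actions of $s$ to $-1/2$ makes $W(s)=W(c)$. This gives (A).

For (S), suppose first that $\theta_{s'}\ge L^{-6}\theta$ for some child. Use the separating pair of that child alone. Its gap at $c$ is at least $\kappa'L^{-6}\theta\ge\kappa L^{-7}\theta$. Its transcript distance is at most $2(h-1)L^{-4}+2^{-L}\le\eta$.

Otherwise, use the product pair. Under each prior, $W(c)$ is a sum of independent terms whose squared ranges add up to at most
$$\sum_{s'}(2L\kappa'\theta_{s'})^2\le8\gamma^2L^{-4}.$$
By Hoeffding's inequality, $W(c)$ is within $\gamma/L$ of its mean except with probability $2e^{-L^2/4}\le2^{-L}$. Condition each prior on this event. The transcript distance is now at most $N2^{-L/2}+2\cdot2^{-L}\le L^{-4}$. Let $w_0$ be the mean of $W(c)$ under the original $\Pi_0$, and apply $x\mapsto(x-w_0)/2$. By (F1), the result is a separating pair with gap $\gamma/2\ge\kappa L^{-7}\theta$.

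**Step 2: the separating pair at $s$.** Let $\theta=\psi_s(L^4t)\ge L^{-2}\psi_s(t)$, and define $u_a$ by $\psi_{s,a}(u_a)=\theta/2$. Reserve an action $a_0$ that minimizes $u_a$. In Steps 2 and 3, $a$ ranges over the other actions. By Lemma B.1(iii), $u^*=\sum_au_a\ge L^4t$.

Put $w_a=u_a/u^*$, and let $n_a$ count the episodes that use action $a$. Every run of at most $t$ episodes satisfies
$$\sum_{a:\,n_a>u_a}w_a\le t/u^*\le L^{-4}.\tag{4}$$

By (S) and (F1), each branch $(s,a)$ has a $(u_a,\eta)$-hidden separating pair $(\Pi_0^a,\Pi_1^a)$ with the common gap
$$\gamma=\kappa L^{-7}\theta/2\ge\kappa L^{-10}\psi_s(t).$$
Given bits $\beta_a$, draw the offsets of these branches independently from $\Pi^a_{\beta_a}$. Then
$$\big|W(s)-\gamma\max_a\beta_a\big|\le\gamma/L.\tag{5}$$

Under $\Pi_0$, let all bits be zero. Under $\Pi_1$, set exactly one bit, chosen with probabilities $w_a$. This pair is separating by (5). By convexity, (F2) and (4), its transcript distance is at most
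$$\sum_aw_a\big(\eta+\mathbb P_0(n_a>u_a)\big)\le2hL^{-4}.$$

**Step 3: the averaging pair at $s$.** If $w_a>L^{-3}$ for some $a$, then $u_a\ge t$, and pair (A) for that branch suffices. So assume that $w_a\le L^{-3}$ for all $a$.

Given $J$, draw independent bits $\beta_a\sim\mathrm{Bernoulli}(LJ^2w_a)$. Take $J$ even under $\Pi_0$ and odd under $\Pi_1$. All bits vanish with probability at least $L^{-1/2}$ under $\Pi_0$, and at most $e^{-L}$ under $\Pi_1$. By (5), the gap is at least
$$\gamma\big(L^{-1/2}-e^{-L}-2/L\big)\ge\gamma/L\ge L^{-11h}\psi_s(t).$$
The value $W(s)$ lies in an interval of length $2\gamma$, so the pair is averaging.

It remains to bound the transcript distance. Let $\mathbb P_\circ$ be the transcript law when all bits are zero. Let $\ell_a$ be the likelihood ratio of $\Pi_1^a$ to $\Pi_0^a$ for the observations made so far under action $a$. It is a $\mathbb P_\circ$-martingale. Given $J$, the density of the transcript relative to $\mathbb P_\circ$ is
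$$\prod_a\big(1+LJ^2w_a(\ell_a-1)\big).$$
Expand this product over subsets $I$ of actions. The term for $I$ contains the factor $(LJ^2)^{|I|}$. Its means under the two parities agree when $|I|<L$, by (F4), and always differ by at most $L^{3|I|}$. With $z=2L^3$, the transcript distance is therefore at most
$$2^{-L}\,\mathbb E_\circ\prod_a\big(1+zw_a|\ell_a-1|\big).\tag{6}$$

We bound (6) with a supermartingale. While $n_a\le u_a$, let $M_a$ be the largest conditional expectation of the final $|\ell_a-1|$ over all ways of continuing in branch $(s,a)$ until it has $\lfloor u_a\rfloor$ episodes. Initially $M_a\le2\eta$, by hiddenness. Jensen's inequality gives $M_a\ge|\ell_a-1|$. By dynamic programming, $M_a$ is a supermartingale under every learner. Define
$$U_a=\begin{cases}1+zw_aM_a,&n_a\le u_a,\\ e^{-2zw_a}\big(1+zw_a(\ell_a+1)\big),&n_a>u_a.\end{cases}$$
The second expression is a martingale. At $n_a=\lfloor u_a\rfloor$ it is at most the first, because $\ell_a+1\le|\ell_a-1|+2$.

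Under $\mathbb P_\circ$ the branches remain independent given the transcript, and each episode changes at most one factor $U_a$. Hence $\prod_aU_a$ is a supermartingale, with initial value at most $e^{2z\eta}$. By (4), the product in (6) is at most $e^{2zL^{-4}}\prod_aU_a$. Thus (6) is at most
$$2^{-L}e^{4L^3(\eta+L^{-4})}\le e^82^{-L}\le2^{-L/2}.\qquad\square$$

#### B.1.4 Lower Bound

For each initial state $s$, take the separating pair of Step 2 with $t=(p(s)T)^+$. Its gap satisfies
$$\gamma_s\ge L^{-11H}\psi_s(p(s)T)/\sqrt{2L}.$$
Change all offsets under the reserved action $a_0$ to $\gamma_s/2$. The distance bound of Step 2 still holds, because these offsets are the same under both priors. Under $\Pi_0$, every action other than $a_0$ now loses at least $\gamma_s/4$ in terms of $W$. Under $\Pi_1$, action $a_0$ loses at least $\gamma_s/4$.

Choose between the two priors by an independent fair bit at each initial state. By (F2) and (F3), the transcript laws given the two values of the bit at $s$ are within distance $1/2$. The recommendation at $s$ therefore incurs the above loss with probability at least $1/4$. Differences of true values are half the differences of $W$, so
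$$\mathrm{SR}_{\rm pas}(T)\ge\frac1{32}\sum_{s\text{ initial}}p(s)\gamma_s\ge L^{-12H-1}\cdot\frac{L^{H+1}}{32\sqrt{2L}}\,\Psi(T).$$
Step 2 in fact gives a gap larger than the one stated above by a factor $L$, since $\kappa L^{-10}\ge L^{-11H+1}$. Using this, the right side improves to $L^{-11H+1}\Psi(T)/(32\sqrt{2L})$, which is at least $L^{-12H}\Psi(T)$ because $L^2\ge32\sqrt{2L}$. $\square$

### B.2 Proof of Lemma 3.2

We prove the lemma for states of height $h$ with constants $A_h,B_h$, starting from $A_0=B_0=1$. The estimate of $V(s)$ is $\max_a\hat Q(s,a)$.

**Branches.** Let $c$ be a branch of a state of height $h$. If $t<1$, output $1/2$ without sampling. The error is at most $1/2\le e_c(t)$.

Otherwise, run $\lceil t\rceil$ episodes starting with $c$. Let $\hat P_s$ be the frequency of the child $s$, and let $\hat Y$ be the average of $Y\mathbf 1\{\text{stop at }c\}$. Then $\hat Y+\sum_s\hat P_sV(s)$ has mean $Q(c)$ and variance at most $1/(4t)\le e_c(t)^2$. Put $Z=\sum_s\hat P_se_s(t)$. This is also an average of independent variables in $[0,1]$, so
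$$\mathbb EZ\le e_c(t),\qquad \mathbb EZ^2\le2e_c(t)^2.\tag{7}$$

Condition on these episodes. If $Z=0$, output $\hat Y$. Otherwise, for $0\le k\le K$, let $\hat V_{s,k}$ be the recursive estimate of $V(s)$ with budget $t2^{-k}$. Each entry of this table is computed only when first needed, and is then stored. With $D_{s,k}=\hat V_{s,k}-\hat V_{s,k+1}$,
$$\sum_s\hat P_s\hat V_{s,0}=\sum_s\hat P_s\hat V_{s,K}+\sum_{k<K}\sum_s\hat P_sD_{s,k}.\tag{8}$$

Compute the first sum on the right exactly. For each $k<K$, draw $2^k$ children independently with probabilities $\hat P_se_s(t)/Z$, and average $ZD_{s,k}/e_s(t)$ over them. Output $\hat Y$ plus the resulting estimate of (8). There are at most $2^K$ children, so the total cost is at most $CKB_{h-1}t$.

Given the whole table, our estimate of (8) is unbiased. Lemma B.1(i) gives
$$\mathbb ED_{s,k}^2\le6A_{h-1}^22^ke_s(t)^2,$$
so each $k$ contributes at most $6A_{h-1}^2Z^2$ to the expected conditional variance. By Minkowski's inequality, the left side of (8) differs from $\sum_s\hat P_sV(s)$ by at most $A_{h-1}Z$ in root mean square. Together with (7), this bounds the root mean square error of the output by $C\sqrt KA_{h-1}e_c(t)$.

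**States.** Choose $u_a$ with $e_{s,a}(u_a)=e_s(t)$. By Lemma B.1(ii), $\sum_au_a\le t$. With these budgets, each branch estimate has root mean square error at most $\sigma=C\sqrt KA_{h-1}e_s(t)$.

Let $\hat Q(s,a)$ be the median of $2K+1$ independent copies. For $y\ge4$, Chebyshev's inequality and a union bound give
$$\mathbb P\Big(\max_a|\hat Q(s,a)-Q(s,a)|>y\sigma\Big)\le N(2/y)^{2K+1}\le(4/y)^3.$$
Integration bounds the second moment of this maximum by $48\sigma^2$. We can thus take $A_h=C\sqrt KA_{h-1}$ and $B_h=CK^2B_{h-1}$. $\square$

### B.3 Proof of Lemma 3.3

Fix $\pi$, and let $(u_s)$ be its minimizing allocation in the definition of $\Gamma(T)$. If $t_s>u_s$, then $\lambda t_s=p(s)e_s(t_s)\le p(s)e_s(u_s)$. In all cases, therefore, $\lambda t_s\le\lambda u_s+p(s)e_s(u_s)$. Summing over $S(\pi)$ gives $\sum_st_s\le2T$.

Now let $\pi$ attain $\Gamma(T)$, and suppose that $\sum_{s\in S(\pi)}t_s<T$. Since each $e_s$ is decreasing,
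$$\Gamma(T)\le\sum_{s\in S(\pi)}p(s)e_s(t_s)=\lambda\sum_{s\in S(\pi)}t_s<\Gamma(T),$$
a contradiction. $\square$

### B.4 Proof of Theorem 3.4

**Upper bound.** By Lemma 3.3, Algorithm 1 uses at most $T$ episodes. Its regret is
$$\sum_{s\in S(\hat\pi)}p(s)\big(V(s)-Q(s,\hat\pi(s))\big).$$
Each queued state is evaluated with fresh episodes. Given that $s$ is queued, the expected loss at $s$ is at most $2Ae_s(t_s/(2B))\le2A\sqrt{2B}\,e_s(t_s)$. The expected regret is therefore at most
$$2A\sqrt{2B}\;\mathbb E\sum_{s\in S(\hat\pi)}\lambda t_s\le4A\sqrt{2B}\,\Gamma(T).$$

**Lower bound.** We first construct a random perturbation under one branch $v$, for a budget $u>0$. Let $\mu$ attain $e_v(u)$ in (3), and write it as the mean of a random deterministic policy vector $\sigma$. Put $x_c=\sigma_cg(u\mu_c)\in[0,1]$. We claim that
$$\mathbb Ex_c^2\le1/u,\qquad \sum_cr_c\sigma_cx_c\ge e_v(u)/2\quad\text{almost surely}.\tag{9}$$

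The first claim holds because $\mathbb Ex_c^2=\mu_c/(1+u\mu_c)$. For the second, let $G(y)=y\,g(uy)$, so that $g(uy)/2\le G'(y)\le g(uy)$. By first-order optimality, $\mu$ maximizes the linear function $\mu'\mapsto\sum_cr_cG'(\mu_c)\mu'_c$ over the policy polytope. Every $\sigma$ in its support then attains the same maximum. Hence
$$\sum_cr_c\sigma_cx_c\ge\sum_cr_cG'(\mu_c)\sigma_c=\sum_cr_cG'(\mu_c)\mu_c\ge e_v(u)/2.$$

By Lemma 3.3, some $S(\pi)$ contains a set $U$ of states of equal depth with $\sum_{s\in U}t_s\ge T/H$. Set all outcomes outside their subtrees to zero. Then $V^*=\sum_{s\in U}p(s)V(s)$, and every recommendation has regret at least
$$\sum_{s\in U}p(s)\big(V(s)-Q(s,\hat\pi(s))\big).$$

For $s\in U$, let $\theta_s=e_s(Ht_s)$. By Lemma B.1(i), $p(s)\theta_s\ge\lambda t_s/\sqrt H$. Take $u_a$ and $a_0$ from Lemma B.1(iii) with budget $Ht_s$. All outcomes in the subtree of $s$ are Bernoulli, and those under $a_0$ have mean $1/2+\theta_s/64$. The other means depend on an independent fair bit $\beta_s$.

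- If $\beta_s=0$, they all equal $1/2$.
- If $\beta_s=1$, choose $a\ne a_0$ with probability proportional to $u_a$. Under that action, use means $1/2+x_c/8$, with $x$ drawn as in (9) for budget $u_a$. Elsewhere put $x_c=0$ and use mean $1/2$.

In the second case, $\mathbb Ex_c^2\le1/(Ht_s)$ and $V(s)\ge1/2+\theta_s/32$. So a wrong decision between $a_0$ and the other actions costs at least $\theta_s/64$ in either case.

Let $n_s$ count the episodes that stop in the subtree of $s$, and let $\mathbb P_{s,i}$ be the transcript law given $\beta_s=i$. The divergence from $\mathrm{Bernoulli}(1/2)$ to $\mathrm{Bernoulli}(1/2+x/8)$ is at most $x^2/16$. Joint convexity and the chain rule give
$$\mathrm{KL}(\mathbb P_{s,0},\mathbb P_{s,1})\le\frac{\mathbb E_{s,0}[n_s]}{16Ht_s}\le\frac{\mathbb E[n_s]}{8Ht_s}.$$

Since $\sum_sn_s\le T$, the average of these divergences with weights proportional to $t_s$ is at most $1/8$. By the inequalities of Pinsker and Jensen, the weighted average probability of a wrong decision is at least $3/8$. The regret is therefore at least
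$$\frac38\cdot\frac{\lambda}{64\sqrt H}\cdot\frac TH\ge\frac{\Gamma(T)}{200H^{3/2}}.\qquad\square$$

### B.5 Proof of Theorem 3.5

Write $\Gamma=\Gamma(T)$. Fix a randomized policy and factor $q_c=r_c\mu_c$, with the initial probability included in $r_c$. For $c=(s,a)$, define
$$\alpha_c=r_c\mu_c\,g(T\mu_c),\qquad\beta_c=\mu_c\lambda t_s.$$
By (3), $\sum_c\alpha_c\le\sum_{s\text{ initial}}p(s)e_s(T)\le\Gamma$. Since $\mu$ is a mixture of deterministic policies, Lemma 3.3 gives $\sum_c\beta_c\le2\Gamma$. Also, $\lambda t_s=p(s)e_s(t_s)\ge r_cg(t_s)$.

If $T\mu_c\le1$, then $q_c\le\sqrt2\alpha_c$. If $t_s\le1$, then $q_c\le\sqrt2\beta_c$. Such branches contribute at most $3\sqrt2\,\Gamma$ to the sum in (1).

For every other branch, $r_c\sqrt{\mu_c/T}\le\sqrt2\alpha_c$ and $(\lambda t_s)^3\ge\lambda r_c^2/2$. Since $\lambda\ge T^{-3/2}/\sqrt2$, the second inequality gives $\mu_cr_c^{2/3}/\sqrt T\le\sqrt2\beta_c$. Using also $1/\sqrt T\le\sqrt2\,\Gamma$, we get
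$$q_c\,g(Tq_c)\le\sqrt{\frac{r_c\mu_c}T}=\Big(r_c\sqrt{\frac{\mu_c}T}\Big)^{1/4}\Big(\frac{\mu_cr_c^{2/3}}{\sqrt T}\Big)^{3/8}\Big(\frac1{\sqrt T}\Big)^{3/8}\le\sqrt2\,\alpha_c^{1/4}\beta_c^{3/8}\Gamma^{3/8}.$$
By Hölder's inequality, these terms add up to at most $2N^{3/8}\Gamma$. Hence $\Psi(T)\le7N^{3/8}\Gamma$.

For the matching example, fix $k\ge2$ and take two initial states. The first has probability $1-k^{-1/2}$ and two actions that stop. The second has probability $k^{-1/2}$ and $k$ actions. Each of these leads to $k$ equally likely states, each with two actions that stop. Then $N=2k^2+k+2$.

The uniform policy shows that the first limit in (2) is at least $\sqrt2\,k^{3/4}$. We have $E_s=\sqrt{2k}$ at the second initial state and $E_s=\sqrt2$ at all other states. The second limit in (2) is thus at most
$$\Big(2^{1/3}+2^{1/3}+k\big(\sqrt2\,k^{-3/2}\big)^{2/3}\Big)^{3/2}=\sqrt{54}.$$
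The ratio of the limits is at least $k^{3/4}/\sqrt{27}\ge N^{3/8}/C$. $\square$

### B.6 Proof of Theorem 4.1

**Part (a).** Regard the visits to each branch $c$ as reading an i.i.d. sequence. Let $X_i$ be the outcome if visit $i$ stops at $c$, and $V(s)$ if it moves to $s$. Let $\hat P_n$ denote the transition frequencies after $n$ visits. An entry with true value $P$ satisfies
$$\mathbb E|\hat P_n-P|\le\min\{2P,\sqrt{P/n}\}\le3P\,g(nP).$$
By the inequalities of Hoeffding and McDiarmid, with probability at least $1-1/T$ we have, for all $c$ and $1\le n\le T$,
$$\Big|\frac1n\sum_{i\le n}X_i-Q(c)\Big|\le b(n),\qquad\sum_s\big|\hat P_n(s|c)-P(s|c)\big|\le2b(n)+3\sum_sP(s|c)\,g\big(nP(s|c)\big).$$

On this event, upward induction gives $0\le\bar V-V\le1$. It follows that a branch with $n$ visits satisfies
$$\bar Q(c)\le P(\bot|c)m_c+\sum_sP(s|c)\bar V(s)+\zeta_c(n),$$
where $\zeta_c(0)=1$ and $\zeta_c(n)=4b(n)+3\sum_sP(s|c)\,g(nP(s|c))$ for $n\ge1$. Unroll this inequality along the greedy policy. If $n_v$ is the total number of visits to node $v$, the cumulative regret is at most
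$$1+\mathbb E\sum_c\sum_{n<n_c}\zeta_c(n).$$

The function $\varphi(u)=u\,g(u)$ is concave and subadditive. Comparison with an integral gives
$$\sum_{n<k}\zeta_c(n)\le C\sqrt{\log(NT)}\,\varphi(k)+6\sum_s\varphi\big(kP(s|c)\big).$$
For a child $s$ of $c$, we have $\mathbb En_s=P(s|c)\,\mathbb En_c$. By Jensen's inequality, the regret is thus at most $1+C\sqrt{\log(NT)}\sum_v\varphi(\mathbb En_v)$.

Let $\bar q=\frac1T\sum_t\mathbb Eq^{\pi_t}$, which is the vector of some randomized policy. Then $\mathbb En_v$ is the sum of $T\bar q_c$ over the subtree of $v$. Each branch lies in at most $2H$ such subtrees. Subadditivity and (1) give
$$\sum_v\varphi(\mathbb En_v)\le2H\sum_c\varphi(T\bar q_c)\le2HT\,\Psi(T).$$
The additive $1$ is absorbed because $T\Psi(T)\ge1/\sqrt2$.

**Part (b).** Divide half of the episodes equally among the $N$ branches and the initial distribution. By the Chernoff bound, with probability at least $1-1/T$ every empirical probability is within a factor $2$ of its true value. If some state has empirical probability zero, recommend any policy. Otherwise, run Algorithm 1 with $T'=\lfloor T/2\rfloor$ episodes, using the quantities $\tilde p,\tilde e,\tilde t_s,\tilde\Gamma$ of the empirical model.

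Work on the event above. The procedure of Lemma 3.2 uses the model only through the functions $e$. Its analysis relates these functions to the true transitions only in (7), which becomes $\mathbb EZ\le2\tilde e_c(t)$ and $\mathbb EZ^2\le5\tilde e_c(t)^2$. So Lemma 3.2 holds with $\tilde e$ and a larger $C$. Since $p(s)\le2^H\tilde p(s)$, the proof of Theorem 3.4 bounds the regret by $(CK)^{3H/2}\tilde\Gamma(T')$.

Each path probability is a product of at most $H+1$ entries. By (3) and Lemma B.1(i),
$$\tilde\Gamma(T')\le2^{H+1}\Gamma(T')\le2^{H+2}\Gamma(T).$$
The failure event adds at most $1/T\le2\Gamma(T)$. $\square$
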